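\documentclass[12pt,draftcls,onecolumn]{IEEEtran}

\usepackage{amsmath}
\usepackage{amssymb}
\usepackage{amsthm}

\newtheorem{theorem}{Theorem}
\newtheorem{definition}{Definition}
\newtheorem{lemma}{Lemma}
\DeclareMathOperator{\Tr}{Tr}
\DeclareMathOperator{\diag}{diag}
\newcommand{\ev}{\mathbf{e}}

\begin{document}

\title{A Determinantal Framework for Leader Selection under Link Noise: Beyond the Greedy Bound in Static Undirected Networks}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
\noindent
When the agents of a linear multi-agent system communicate over noisy links, the steady-state error of the followers depends on which agents lead. Clark, Bushnell, and Poovendran proved that this error is supermodular, so that greedy selection attains a fraction $1-1/e$ of the optimal reduction in error, and asked whether further structure allows a better guarantee. We show that it does on every static, connected, undirected network. We give a deterministic polynomial-time algorithm that adds $\ell\le 2k$ leaders to any nonempty leader set and attains a fraction $1-(1-\frac{\ell}{2k})^2-\epsilon$ of the reduction given by the best $k$ additions. We apply it to two problems. For choosing $k$ leaders, the factor $1-1/e$ becomes $3/4-\epsilon$, and $8/9$ for large $k$, with the reduction measured from the worst single leader as in the original theorem. For choosing the fewest leaders that meet an error bound, the logarithmic factor becomes $2$, and the error bound is met exactly. Neither factor can be brought arbitrarily close to $1$ unless $P=NP$.
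\end{abstract}

\section{Introduction}
\label{sec:intro}

Vehicle formations and sensor networks are often operated as leader-follower multi-agent systems (MAS). A few leader agents are given their states directly, while every other agent steers by relative measurements of its neighbors. Noise in these measurements spreads through the network and leaves a steady-state mean-square error $R(S)$, which depends on the leader set $S$.

This raises two design problems. One is to minimize $R(S)$ using at most $k$ leaders; we write $R_k^\ast$ for the optimal value. The other is to minimize the number of leaders subject to $R(S)\le\alpha$. Clark, Bushnell, and Poovendran \cite{clark} proved that $R$ is supermodular. For the first problem they deduced that the greedy algorithm satisfies
\begin{equation}
\label{eq:greedy}
R(S)\le\left(1-\frac1e\right)R_k^\ast+\frac1e R_{max},
\end{equation}
where $R_{max}$ is the largest error of a single leader \cite[Theorem 4]{clark}. For the second they obtained a ratio that is logarithmic in $R_{max}/\alpha$ \cite[Theorem 5]{clark}.

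The constant in (\ref{eq:greedy}) is the best that polynomially many evaluations of a general monotone supermodular function can guarantee \cite{nw}. Whether other properties of $R$ lead to a better one was posed as an open problem in \cite{clark}. To our knowledge, later work on general networks has accelerated the greedy algorithm and widened its scope, but has improved neither this constant nor the logarithmic order of the second ratio.

In this paper, we improve both guarantees by optimizing a probability distribution over entire leader sets. All results concern static, connected, undirected networks with arbitrary positive link variances. All algorithms are deterministic and run in time polynomial in the input length and $1/\epsilon$. Our contributions are the following:
\begin{itemize}
\item We show that each weighted determinantal distribution on leader sets yields a linear lower bound on the error of every leader set (Theorem \ref{thm:linear}). This bound takes the place of supermodularity.
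\item We give an algorithm that adds $\ell\le 2k$ leaders to any nonempty leader set and misses at most a fraction $(1-\frac{\ell}{2k})^2+\epsilon$ of the reduction given by the best $k$ additions (Theorem \ref{thm:main}). The corresponding fraction in the greedy bound is $e^{-\ell/k}$.
\item For the first problem, we replace $1/e$ in (\ref{eq:greedy}) by $1/4+\epsilon$ for every $k$, and by $1/9$ for all sufficiently large $k$ (Theorem \ref{thm:caseI}).
\item For the second problem, we obtain ratio $2$, by finding at most $2k$ leaders whose error is at most $R_k^\ast$ (Theorem \ref{thm:caseII}).
\item We prove that a constant loss is unavoidable in both problems unless $P=NP$ (Theorem \ref{thm:hard}).
\end{itemize}

Section \ref{sec:related} discusses earlier work, and Section \ref{sec:prelim} gives the model and background. Section \ref{sec:static} develops the algorithm and treats the two problems. Section \ref{sec:limits} contains the hardness result, and Section \ref{sec:conclusion} concludes. Three lemmas are proved in the appendices.

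\section{Related Work}
\label{sec:related}

Barooah and Hespanha \cite{barooah} related the error caused by link noise to effective resistance. Patterson and Bamieh \cite{patterson} studied leader selection for the equivalent coherence metric, and Lin, Fardad, and Jovanovi\'c \cite{lin} developed convex relaxations for it. Exact polynomial-time algorithms are known for one-dimensional networks \cite{oneD}, and an approximation scheme for bounded treewidth \cite{ms}.

For general networks, the closest guarantees to ours rest on the greedy analysis of \cite{nwf}. Mahalanabis and \v{S}tefankovi\v{c} \cite{ms} studied the same objective for Gaussian free fields, proving NP-hardness, supermodularity, and a logarithmic ratio for the second problem.\footnote{Their result for the first problem is worded as a ratio $e/(e-1)$ on the error itself. It is deduced directly from \cite{nwf}, which bounds the reduction in error, and we read it in that sense.} Li, Peng, Shan, Yi, and Zhang \cite{li} measured the reduction from the best single leader and obtained the factor $1-\frac{k}{k-1}\cdot\frac1e$, together with fast implementations. Fornace and Lindsey \cite{fornace} analyzed greedy selection for inverse Laplacians as Nystr\"om approximation. Supermodularity extends to all symmetric nonsingular M-matrices \cite{friedland}, but not to all diagonally dominant matrices \cite{colbrook}. Bounded curvature improves on $1-1/e$ \cite{svw}, but the curvature of $R$ tends to $1$ already on long paths.

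A second line of work selects columns of a matrix by volume sampling \cite{dr,gs}. Yalamanchili and Bhaskara \cite{yb} apply it to the present objective, where the bound of Guruswami and Sinop \cite{gs} shows that $\ell\ge k$ added leaders come within a factor $\frac{\ell+1}{\ell-k+1}$ of the error of the best $k$. This factor exceeds $1$ for every $\ell$, so it does not certify that a prescribed error bound is met. At $\ell=2k$ it is close to $2$, whereas Theorem \ref{thm:main} gives $1+\epsilon$.

Several of our tools are borrowed. The distributions we use are fixed-size determinantal point processes \cite{kt}, and they describe the roots of random spanning forests \cite{ag}. The formula for their expected residual and their derandomization are known \cite{dr,gs,dkm}. Weighting such a distribution by the solution of a relaxation is the idea of proportional volume sampling in experimental design \cite{nst,dlm}. Extracting a diagonal from a quadratic form underlies perspective relaxations \cite{fg}, and relaxations that exploit the M-matrix sign pattern are studied in \cite{liu}. Our weights are found by multiplicative updates \cite{ahk}. The new step is to extract the diagonal of the \emph{expected covariance under the distribution itself}. The lower bound and the expected error then diagonalize in one basis and can be compared term by term.

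\section{Preliminaries and Background}
\label{sec:prelim}
\noindent This section describes the model, the error covariance, and determinantal distributions.

\subsection{System Model}

We use the model of \cite{clark}. The agents are the $n$ nodes of a connected undirected graph $G=(V,E)$, and link $(i,j)$ has noise variance $\nu_{ij}>0$. Leaders hold constant states, and a follower $i$ obeys
\[
\dot x_i=-D_i^{-1}\sum_{j:(i,j)\in E}\nu_{ij}^{-1}\,(x_i-x_j-r_{ij}+\xi_{ij}),
\qquad D_i=\sum_{j:(i,j)\in E}\nu_{ij}^{-1}.
\]
Here the $r_{ij}$ are consistent desired offsets and the $\xi_{ij}$ are independent white noises. Let $L$ be the Laplacian of $G$ with link weights $\nu_{ij}^{-1}$. Numerical inputs are rational, and \emph{polynomial time} means polynomial in their bit length and in $1/\epsilon$.

\subsection{Quantifying System Error}

For a nonempty leader set $S$, let $L_{ff}$ be the principal submatrix of $L$ on the followers. Their steady-state covariance is $\frac12L_{ff}^{-1}$ \cite{barooah,clark}, so the system error is
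\[
R(S)=\tfrac12\Tr(L_{ff}^{-1}),\qquad R(V)=0.
\]
Put $R_{max}=\max_vR(\{v\})$ and $R_{min}=\min_vR(\{v\})$.

We will add leaders to a nonempty initial set $A\ne V$. Let $U=V\setminus A$ and $K=\frac12(L_{UU})^{-1}$. For $S\subseteq U$, let $K^S$ be the covariance for the leader set $A\cup S$, padded with zeros to a $U\times U$ matrix. The reduction in error due to $S$ is
\[
g(S)=R(A)-R(A\cup S)=\Tr(K-K^S).
\]
Let $\lambda_0$ be the smallest eigenvalue of $K$, and let $\kappa=\Tr(K)\Tr(K^{-1})$, which is at least the condition number of $K$. The standard basis vectors are denoted $\ev_v$.

\begin{lemma}
\label{lem:cov}
Let $S\subseteq U$ and $H=I-K^{-1}K^S$.
\begin{enumerate}
\item[(a)] $K^S=K-K_{US}K_{SS}^{-1}K_{SU}$. In particular $0\preceq K^S\preceq K$, and $R$ is nonincreasing.
\item[(b)] $K^S$ and $H$ have nonnegative entries, the rows of $H$ outside $S$ vanish, and $K-K^S=H^\top K=H^\top KH$.
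\item[(c)] $K^S_{vv}\ge\lambda_0$ for $v\in U\setminus S$, and $\|K^S\ev_v\|\le\sqrt\kappa\,K^S_{vv}$ for all $v\in U$.
\item[(d)] Some $v\in U$ satisfies $g(\{v\})\ge R(A)/n$.
\end{enumerate}
\end{lemma}

\begin{proof}
The nonzero block of $K^S$ is the inverse of the principal submatrix of $K^{-1}$ on $U\setminus S$, so (a) is the block inversion formula.

That submatrix is positive definite with nonpositive off-diagonal entries, so its inverse is entrywise nonnegative. By (a), the rows of $H=K^{-1}(K-K^S)$ indexed by $S$ form the matrix $K_{SS}^{-1}K_{SU}$, and the other rows vanish. This gives the identities in (b). For $v\in S$,
\[
H_{vu}=I_{vu}-\sum_{w\in U\setminus S}(K^{-1})_{vw}K^S_{wu}\ge0 .
\]

A principal submatrix of $K^{-1}$ has eigenvalues at most $1/\lambda_0$, which gives the first claim of (c). For $v\notin S$ it follows that $\|K^S\ev_v\|^2\le\|K\|K^S_{vv}\le\kappa(K^S_{vv})^2$, and for $v\in S$ both sides vanish. Finally, $g(\{v\})=\|K\ev_v\|^2/K_{vv}\ge K_{vv}$ by (a), and the largest diagonal entry of $K$ is at least $R(A)/n$.
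\end{proof}

\subsection{Determinantal Distributions}

\begin{definition}
For positive weights $y=(y_v)_{v\in U}$ and $0\le j\le|U|$, the distribution $\mu_j$ on the $j$-element subsets of $U$ is
\[
\mu_j(S)=\frac{y^S\det K_{SS}}{Z_j(y)},\qquad y^S=\prod_{v\in S}y_v,\qquad Z_j(y)=\sum_{|S|=j}y^S\det K_{SS}.
\]
\end{definition}

Fix $1\le\ell\le|U|$, write $Y=\diag(y)$, and define
\[
P=\mathbf E_{\mu_{\ell-1}}(K^S),\qquad Q=\mathbf E_{\mu_\ell}(K^S),\qquad p_v=\Pr\nolimits_{\mu_\ell}(v\in S),\qquad \tau=\frac{Z_\ell(y)}{Z_{\ell-1}(y)}.
\]
Thus $\Tr Q$ is the expected error after adding $\ell$ random leaders. The next lemma collects standard properties of these distributions in the form we need.

\begin{lemma}
\label{lem:dpp}
For all positive weights $y$, the following hold.
\begin{enumerate}
\item[(a)] $p_v=y_vP_{vv}/\tau$ for every $v\in U$, and $\tau\le Z_\ell(y)^{1/\ell}$.
\item[(b)] There are an invertible matrix $W$ and numbers $0\le q_i\le\pi_i\le1$ with $q_i<1$ such that, writing $[a_i]$ for $W\diag(a_i)W^\top$,
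\[
K=[1],\qquad P=[1-q_i],\qquad Q=[1-\pi_i],\qquad W^\top YW=\tau\diag\Big(\frac{\pi_i}{1-q_i}\Big).
\]
\item[(c)] For rational $y$, one can compute $P$, $Q$, and an $\ell$-element set $S\subseteq U$ with $R(A\cup S)\le\Tr Q$ in deterministic polynomial time.
\end{enumerate}
\end{lemma}

A proof is included in Appendix \ref{app:dpp}. Let $m_i$ be the squared norm of column $i$ of $W$, so that $\Tr[a_i]=\sum_im_ia_i$. Then $R(A)=\sum_im_i$, and the expected reduction under $\mu_\ell$ is $\sum_im_i\pi_i$.

\section{Leader Selection in Static Networks}
\label{sec:static}
\noindent We first bound the reduction achieved by an arbitrary leader set, and then use the bound to choose the weights $y$. The two leader selection problems follow as applications.

\subsection{A Linear Bound on the Reduction in Error}

We compare $\ell$ selected leaders with $k$ optimal ones, where $\theta=\ell/k\in(0,2]$. For given weights $y$, put
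\begin{equation}
\label{eq:d}
d_i=q_i\pi_i+\theta(1-q_i),\qquad \Gamma=\sum_im_i\frac{\pi_i}{d_i}.
\end{equation}
Since $\pi_i\ge q_i$,
\begin{equation}
\label{eq:rho}
d_i\ge q_i^2-\theta q_i+\theta\ge\rho,\qquad\text{where }\ \rho=\theta-\frac{\theta^2}{4}\in\left[\frac\theta2,1\right].
\end{equation}
Define two matrices, and a \emph{score} $c_v$ for each agent $v\in U$, by
\begin{equation}
\label{eq:score}
\Delta=(K-P)K^{-1}(K-Q)+\theta P,\qquad B=\theta P\Delta^{-1}K,\qquad c_v=\frac{\|\ev_v^\top B\|^2}{P_{vv}}.
\end{equation}
By Lemma \ref{lem:dpp}(b), $\Delta=[d_i]$ and $B=[\theta(1-q_i)/d_i]$. Both $P$ and $\Delta$ are positive definite, so the scores are well defined. They can be computed from (\ref{eq:score}) without finding $W$.

\begin{theorem}
\label{thm:linear}
For all positive weights $y$ and every set $O\subseteq U$,
\begin{equation}
\label{eq:linear}
g(O)\le\Gamma+\sum_{v\in O}c_v-\frac1\theta\sum_{v\in U}p_vc_v .
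\end{equation}
\end{theorem}

\begin{proof}
Let $H=I-K^{-1}K^O$, and let $H_v$ and $B_v$ denote row $v$ of $H$ and $B$. By Lemma \ref{lem:cov}(b),
\begin{equation}
\label{eq:split}
g(O)=2\Tr(H^\top K)-\Tr\big(H^\top(K-P)H\big)-\Tr(H^\top PH).
\end{equation}
We bound the two quadratic terms in different ways. As an average of matrices $K^S$, the matrix $P$ is entrywise nonnegative. So is $H$, and discarding the off-diagonal entries of $P$ gives
\begin{equation}
\label{eq:nonneg}
\Tr(H^\top PH)=\sum_{u,v\in O}P_{uv}\langle H_u,H_v\rangle\ge\sum_{v\in O}P_{vv}\|H_v\|^2 .
\end{equation}
Next, let $M=W^{-\top}\diag(\pi_i/d_i)W^\top$. Since $K-P=[q_i]$,
\[
(K-P)M=[q_i\pi_i/d_i]=K-B,\qquad M^\top(K-P)M=[q_i\pi_i^2/d_i^2].
\]
The matrix $K-P$ is positive semidefinite, so $\Tr\big((H-M)^\top(K-P)(H-M)\big)\ge0$. Expanding,
\begin{equation}
\label{eq:psd}
\Tr\big(H^\top(K-P)H\big)\ge2\Tr\big(H^\top(K-B)\big)-\sum_im_i\frac{q_i\pi_i^2}{d_i^2}.
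\end{equation}
Substituting (\ref{eq:nonneg}) and (\ref{eq:psd}) into (\ref{eq:split}) and completing the square in each row,
\begin{align}
g(O)&\le\sum_im_i\frac{q_i\pi_i^2}{d_i^2}+\sum_{v\in O}\big(2\langle H_v,B_v\rangle-P_{vv}\|H_v\|^2\big)\nonumber\\
&\le\sum_im_i\frac{q_i\pi_i^2}{d_i^2}+\sum_{v\in O}c_v .\label{eq:rows}
\end{align}
By Lemma \ref{lem:dpp}(a), the factor $P_{vv}$ cancels in $p_vc_v$. Using the formula for $W^\top YW$,
\[
\frac1\theta\sum_{v\in U}p_vc_v=\frac{\Tr(B^\top YB)}{\theta\tau}=\sum_im_i\frac{\theta(1-q_i)\pi_i}{d_i^2}.
\]
By (\ref{eq:d}), this quantity and the first sum in (\ref{eq:rows}) add up to $\Gamma$, which proves (\ref{eq:linear}).
\end{proof}

\subsection{Choosing the Weights}

The probabilities $p_v$ sum to $\ell$. Suppose that no score exceeds the mean score $\frac1\ell\sum_vp_vc_v$ of a selected agent. Then Theorem \ref{thm:linear} gives $g(O)\le\Gamma$ whenever $|O|\le k$, while the expected reduction under $\mu_\ell$ is at least $\rho\Gamma$ by (\ref{eq:rho}). Algorithm \textbf{reweight} approaches this situation by repeatedly raising the weights of agents with high scores. The rounding in line 6 serves only to keep the numbers short.

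\begin{figure}[ht]
\centering
\renewcommand{\arraystretch}{0.8}
\begin{tabular}{lr}
\hline
\textbf{Algorithm reweight}: Adding $\ell$ leaders to an initial set $A$ & \\
\hline
\textbf{Input:} $G$, variances $\nu_{ij}$, set $A$, integers $k$ and $\ell$, accuracy $\epsilon$ & \\
\textbf{Output:} A set of $\ell$ agents in $V\setminus A$ & \\
$\eta\leftarrow1/\lceil32n^3/\epsilon\rceil$, \ $T\leftarrow2\eta^{-2}\lceil\log_2(4\kappa^3/\eta^2)\rceil$ & 1\\
$y^0_v\leftarrow1$ for all $v\in U$ & 2\\
\textbf{for} $t=0,\ldots,T-1$ & 3\\
\quad compute $P$, $Q$, and the scores $c_v$ for the weights $y^t$ & 4\\
\quad find $S_t$ with $|S_t|=\ell$ and $R(A\cup S_t)\le\Tr Q$ by Lemma \ref{lem:dpp}(c) & 5\\
\quad $b^t_v\leftarrow c_v/(4\Tr P)$ rounded down to a multiple of $\eta$, for all $v\in U$ & 6\\
\quad $y^{t+1}_v\leftarrow y^t_v(1+\eta b^t_v)$ for all $v\in U$ & 7\\
\textbf{end} & 8\\
\textbf{return} the set $S_t$ with the smallest $R(A\cup S_t)$ & 9\\
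\hline
\end{tabular}
\end{figure}

\begin{lemma}
\label{lem:weights}
Let $1\le k\le n$, $1\le\ell\le\min\{2k,|U|\}$, and $0<\epsilon\le1$. For every $O\subseteq U$ with $|O|\le k$, there is an iteration of \textbf{reweight} whose weights satisfy
\[
g(O)\le\Gamma+\frac{\epsilon}{2n}\Tr P .
\]
\end{lemma}

The proof is in Appendix \ref{app:weights}. We can now prove the main result.

\begin{theorem}
\label{thm:main}
Let $\emptyset\ne A\subsetneq V$, $1\le k\le n$, $1\le\ell\le\min\{2k,n-|A|\}$, and $0<\epsilon\le1$. Let $R^\ast_{A,k}=\min_{|O|\le k}R(A\cup O)$. Algorithm \textbf{reweight} runs in polynomial time and returns a set $S$ of $\ell$ agents with
\begin{equation}
\label{eq:main}
R(A\cup S)-R^\ast_{A,k}\le\left(\Big(1-\frac{\ell}{2k}\Big)^2+\epsilon\right)\big(R(A)-R^\ast_{A,k}\big).
\end{equation}
If $\ell>k$, the same set also satisfies
\begin{equation}
\label{eq:mult}
R(A\cup S)\le(1+\epsilon)\,\frac{k}{\ell-k}\,R^\ast_{A,k}.
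\end{equation}
\end{theorem}

\begin{proof}
Let $O\subseteq U$ attain $R^\ast_{A,k}$, and consider the iteration given by Lemma \ref{lem:weights}. By lines 5 and 9,
\begin{equation}
\label{eq:output}
R(A\cup S)\le\Tr Q,\qquad\text{that is,}\qquad g(S)\ge\sum_im_i\pi_i .
\end{equation}
Lemma \ref{lem:cov}(d) gives $\Tr P\le R(A)\le n\,g(O)$, and so $\Gamma\ge(1-\epsilon/2)g(O)$. By (\ref{eq:rho}) and (\ref{eq:output}), $g(S)\ge\rho\Gamma\ge(\rho-\epsilon)g(O)$. Since $1-\rho=(1-\theta/2)^2$, this is (\ref{eq:main}).

Now let $1<\theta\le2$, and put
\[
\Lambda=R(A)-\Gamma=\sum_im_i\Big(1-\frac{\pi_i}{d_i}\Big)=\sum_im_i(1-q_i)\frac{\theta-\pi_i}{d_i}.
\]
As $d_i\le\theta$, we have $\Lambda\ge\frac{\theta-1}{\theta}\Tr P=\frac{\ell-k}{\ell}\Tr P\ge\frac1n\Tr P$. Lemma \ref{lem:weights} therefore gives
\begin{equation}
\label{eq:Lambda}
R^\ast_{A,k}\ge\Lambda-\frac{\epsilon}{2n}\Tr P\ge\Big(1-\frac\epsilon2\Big)\Lambda .
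\end{equation}
To compare $\Lambda$ with $\Tr Q$, let $d_i'=\pi_i^2+\theta(1-\pi_i)>0$. Direct expansion shows that
\begin{align*}
d_i-d_i'&=(\pi_i-q_i)(\theta-\pi_i)\ge0,\\
(\theta-\pi_i)-(\theta-1)d_i'&=(1-\pi_i)\big(\theta(2-\theta)+(\theta-1)\pi_i\big)\ge0 .
\end{align*}
Hence
\[
1-\frac{\pi_i}{d_i}\ge1-\frac{\pi_i}{d_i'}=(1-\pi_i)\frac{\theta-\pi_i}{d_i'}\ge(\theta-1)(1-\pi_i),
\]
and so $\Lambda\ge(\theta-1)\Tr Q$. Together with (\ref{eq:output}), (\ref{eq:Lambda}), and $(1-\epsilon/2)^{-1}\le1+\epsilon$, this proves (\ref{eq:mult}).

The number of iterations $T$ is polynomial in $n$, $1/\epsilon$, and $\log\kappa$, and $\log\kappa$ is polynomial in the input length. Each weight is a product of at most $T$ multiples of $\eta^2$ lying in $[1,2]$, so it has $O(T\log(1/\eta))$ bits. By Lemma \ref{lem:dpp}(c) and (\ref{eq:score}), each iteration takes polynomial time in exact rational arithmetic.
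\end{proof}

Theorems \ref{thm:linear} and \ref{thm:main} use only that $K^{-1}$ is positive definite with nonpositive off-diagonal entries. They therefore apply to trace-norm Nystr\"om approximation of any such matrix $K$.

\subsection{Case I -- Minimizing the Error with at Most $k$ Leaders}

No initial set is given in this problem, so we are free to choose one. The next lemma, proved in Appendix \ref{app:initial}, shows that a few leaders already bring the error down to about half of $R_{max}$.

\begin{lemma}
\label{lem:initial}
For $1\le j\le n$, one can find in polynomial time a nonempty set $A$ with $|A|\le j$ and $R(A)\le\frac12(1+\frac1j)R_{max}$.
\end{lemma}

The case $k=1$ is solved exactly by trying every agent. For larger $k$, three choices of the initial set give three bounds.

\begin{theorem}
\label{thm:caseI}
For $2\le k\le n$ and $0<\epsilon\le1$, a deterministic polynomial-time algorithm returns a set $S$ of $k$ leaders that satisfies all of
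\begin{align}
R(S)&\le\Big(\frac34-\epsilon\Big)R_k^\ast+\Big(\frac14+\epsilon\Big)R_{max},\label{eq:Ia}\\
R_{min}-R(S)&\ge\left(1-\Big(\frac{k+1}{2k}\Big)^2-\epsilon\right)(R_{min}-R_k^\ast),\label{eq:Ib}\\
R(S)&\le\frac89R_k^\ast+\Big(0.108+\frac1{2\sqrt k}+\frac1k\Big)R_{max}.\label{eq:Ic}
\end{align}
In particular, $R(S)\le\frac89R_k^\ast+\frac19R_{max}$ when $k\ge30000$.
\end{theorem}

\begin{proof}
We construct $k$ leaders for each bound and return the best of the sets found.

For (\ref{eq:Ia}), run \textbf{reweight} from every singleton $A=\{a\}$, with both of its integer parameters equal to $k-1$. When $a$ belongs to an optimal set, $R^\ast_{A,k-1}=R_k^\ast$. Since $R(A)\le R_{max}$, the bound follows from (\ref{eq:main}).

For (\ref{eq:Ib}), start from the best single leader and use the parameters $k$ and $\ell=k-1$. Then $R(A)=R_{min}$ and $R^\ast_{A,k}\le R_k^\ast$, and (\ref{eq:main}) applies again.

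For (\ref{eq:Ic}), take $A$ from Lemma \ref{lem:initial} with $j=\lceil\sqrt k/2\rceil\le k-1$. Run \textbf{reweight} with parameters $k$ and $\ell=k-|A|$ and accuracy $10^{-3}$, and call its output $S'$. Here $1-j/k\le\theta\le1$, so
\[
d_i\ge\theta\big(1-q_i(1-\pi_i)\big)\ge\theta(1-\pi_i+\pi_i^2).
\]
Thus $\theta\Gamma\le\sum_im_i\phi(\pi_i)$, where $\phi(s)=s/(1-s+s^2)$. For $0\le s\le1$ we have $s\ge\frac34\phi(s)$. We also have $s\ge\frac{361}{400}\phi(s)-\frac{45}{400}$, because
\[
(400s+45)(1-s+s^2)-361s=(5s-3)^2(16s+5).
\]
Averaging these two inequalities with weights $\frac1{12}$ and $\frac{11}{12}$ gives $s\ge\frac89\phi(s)-0.1032$. Let $O$ attain $R^\ast_{A,k}$. At the iteration given by Lemma \ref{lem:weights}, $\Gamma\ge g(O)-0.0005R(A)$, so (\ref{eq:output}) yields
\[
g(S')\ge\tfrac89\theta\,g(O)-0.104R(A)\ge\tfrac89g(O)-\Big(0.104+\frac jk\Big)R(A).
\]
Since $g(O)\ge R(A)-R_k^\ast$ and $\frac19+0.104<0.216$,
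\[
R(A\cup S')\le\tfrac89R_k^\ast+\Big(0.216+\frac jk\Big)R(A)\le\tfrac89R_k^\ast+\Big(0.108+\frac{0.108}{j}+\frac{j+1}{2k}\Big)R_{max}.
\]
Now $\sqrt k/2\le j\le\sqrt k/2+1$ gives (\ref{eq:Ic}). For $k\ge30000$, the coefficient of $R_{max}$ in (\ref{eq:Ic}) is below $0.111$.
\end{proof}

Bounds (\ref{eq:Ia}) and (\ref{eq:Ic}) are stated in the terms of (\ref{eq:greedy}). Bound (\ref{eq:Ib}) is stated in the terms of \cite{li}, and its factor tends to $3/4-\epsilon$ as $k$ grows. Exhaustive search is polynomial for bounded $k$, so the constant $1/9$ is formally attainable in polynomial time for every $k$, although with an impractical exponent.

\subsection{Case II -- Meeting an Error Bound with the Fewest Leaders}

At $\ell=2k$, bound (\ref{eq:mult}) matches the optimal error up to a factor $1+\epsilon$. One further leader removes this factor.

\begin{theorem}
\label{thm:caseII}
For every $1\le k\le n$, a deterministic polynomial-time algorithm finds a set $S^{(k)}$ with
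\[
|S^{(k)}|\le2k\qquad\text{and}\qquad R(S^{(k)})\le R_k^\ast .
\]
Consequently, given $\alpha\ge0$, one can find in polynomial time a set $S$ with $R(S)\le\alpha$ and $|S|\le2k^\ast$, where $k^\ast$ is the smallest size of a nonempty leader set with error at most $\alpha$.
\end{theorem}

\begin{proof}
If $k=1$, take the best single leader, and if $2k>n$, take $V$. Otherwise run \textbf{reweight} from every singleton, with parameters $k-1$ and $\ell=2k-2$ and accuracy $1/n$, and keep the best result. Applying (\ref{eq:mult}) to a singleton inside an optimal set, we obtain $2k-1$ leaders with error at most $(1+1/n)R_k^\ast$. Add the agent that lowers the error the most. By Lemma \ref{lem:cov}(d), applied with these $2k-1$ leaders as the initial set, the error becomes at most $(1-1/n)(1+1/n)R_k^\ast\le R_k^\ast$.

For the second claim, return the first of $S^{(1)},S^{(2)},\ldots$ whose error is at most $\alpha$. Its index is at most $k^\ast$, because $R^\ast_{k^\ast}\le\alpha$.
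\end{proof}

\section{Limits on Leader Selection}
\label{sec:limits}
\noindent The NP-hardness proofs in \cite{ms,li} reduce from independent set and vertex cover in regular graphs. A quantitative version of that reduction shows that neither problem has an approximation scheme. We use the following known result \cite{ak,cc}. There is a constant $\delta>0$ such that, given a cubic graph on $h$ nodes and an integer $k<h$, it is NP-hard to distinguish whether the graph has a vertex cover of size $k$ or every vertex cover has size at least $k+\delta h$.

\begin{theorem}
\label{thm:hard}
There is a constant $\gamma>0$ such that both of the following tasks are NP-hard, even when all link variances equal $1$:
\begin{enumerate}
\item[(a)] given $k$, finding at most $k$ leaders with error at most $(1-\gamma)R_k^\ast+\gamma R_{max}$;
\item[(b)] given $\alpha$, finding at most $(1+\gamma)k^\ast$ leaders with error at most $\alpha$.
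\end{enumerate}
\end{theorem}

\begin{proof}
We may assume $h\ge36/\delta$. Add a hub adjacent to all $h$ nodes of the cubic graph, and put $\alpha=(h-k)/8$ and $\gamma=\delta/200$. All effective resistances are at most $2$, so $R_{max}\le h$.

Suppose that the hub is a leader. Let $F$ be the set of followers, $J$ the adjacency matrix of the subgraph they induce, and $e(F)$ its number of edges. The error is
\[
\tfrac12\Tr(4I-J)^{-1}=\tfrac12\sum_{r\ge0}4^{-r-1}\Tr J^r\ge\frac{|F|}{8}+\frac{e(F)}{64},
\]
with equality if $e(F)=0$. Hence a vertex cover of size $k$, together with the hub, gives $k+1$ leaders with error $\alpha$.

Suppose instead that every vertex cover has size at least $k+\delta h$, and let $|S|\le k+\delta h/18$. Adding the hub to $S$ does not increase the error. It leaves $|F|\ge h-|S|$ and $e(F)\ge k+\delta h-|S|$, since one endpoint of each uncovered edge would complete a cover. Therefore
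\[
R(S)\ge\alpha-\frac{\delta h}{144}+\frac{17\delta h}{1152}=\alpha+\frac{\delta h}{128}>\alpha+\gamma R_{max}.
\]
Since $(1+\gamma)(k+1)\le k+\delta h/18$, an algorithm for (a) with budget $k+1$, or for (b) with bound $\alpha$, distinguishes the two cases.
\end{proof}

\section{Conclusions}
\label{sec:conclusion}
\noindent We studied leader selection under link noise in static undirected networks and answered the question of \cite{clark} on improving the greedy guarantee. The structure we used is that the covariance splits into an entrywise nonnegative part, given by a determinantal average, and a positive semidefinite remainder. This led to the factor $3/4-\epsilon$ for the reduction in error, to $8/9$ relative to $R_{max}$ for large $k$, and to the ratio $2$ for the number of leaders.

We do not claim that these constants are optimal, and the gap to Theorem \ref{thm:hard} remains open. Our running-time bound is polynomial but far larger than that of the greedy algorithm, and we have not evaluated the method numerically. The analysis relies on a single Laplacian, so it does not cover the random, switching, or time-varying topologies treated in \cite{clark}.

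\appendices

\section{Proof of Lemma \ref{lem:dpp}}
\label{app:dpp}

All three parts follow from two generating functions.

\begin{proof}[Proof of Lemma \ref{lem:dpp}]
Let $y\ge0$ and $s\ge0$. The expansion in principal minors reads
\begin{equation}
\label{eq:gen1}
\sum_{S\subseteq U}s^{|S|}y^S\det K_{SS}=\det(I+sYK),
\end{equation}
and it holds with any square matrix in place of $K$. Apply it to $K-Kzz^\top K$ for a vector $z$. By the matrix determinant lemma and Lemma \ref{lem:cov}(a),
\[
\sum_Ss^{|S|}y^S\det(K_{SS})\big(1-z^\top(K-K^S)z\big)=\det(I+sYK)\big(1-z^\top K(I+sYK)^{-1}sYKz\big).
\]
Here $K(I+sYK)^{-1}sYK=K-(K^{-1}+sY)^{-1}$. Subtracting $1-z^\top Kz$ times (\ref{eq:gen1}), and noting that $z$ is arbitrary, we obtain
\begin{equation}
\label{eq:gen2}
\sum_{S\subseteq U}s^{|S|}y^S\det(K_{SS})\,K^S=\det(I+sYK)\,(K^{-1}+sY)^{-1}.
\end{equation}

\emph{Part (b).} For positive $y$, write $K^{1/2}YK^{1/2}=\Omega\diag(\lambda_i)\Omega^\top$ with $\Omega$ orthogonal and $\lambda_1,\ldots,\lambda_{|U|}>0$. Put $W=K^{1/2}\Omega$. Then $K=[1]$, $W^\top YW=\diag(\lambda_i)$, and $(K^{-1}+sY)^{-1}=[1/(1+s\lambda_i)]$.

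Let $\sigma_j$ be the $j$-th elementary symmetric polynomial of these eigenvalues, and let $\sigma_j^{(i)}$ be the same polynomial with $\lambda_i$ omitted, where $\sigma^{(i)}_{-1}=0$. Comparing coefficients of $s^j$ in (\ref{eq:gen1}) and (\ref{eq:gen2}) gives $Z_j=\sigma_j$ and $\mathbf E_{\mu_j}(K^S)=[\sigma_j^{(i)}/\sigma_j]$. Since $\sigma_j=\sigma_j^{(i)}+\lambda_i\sigma_{j-1}^{(i)}$, the formulas for $P$ and $Q$ hold with
\[
q_i=\frac{\lambda_i\sigma^{(i)}_{\ell-2}}{\sigma_{\ell-1}},\qquad\pi_i=\frac{\lambda_i\sigma^{(i)}_{\ell-1}}{\sigma_\ell}.
\]
Both lie in $[0,1]$. Moreover $1-q_i=\sigma^{(i)}_{\ell-1}/\sigma_{\ell-1}>0$, and so $\lambda_i=\tau\pi_i/(1-q_i)$. By Newton's inequalities, the elementary symmetric polynomials of positive numbers form a log-concave sequence. Hence
\[
\pi_i-q_i=\pi_i(1-q_i)-q_i(1-\pi_i)=\frac{\lambda_i\big((\sigma^{(i)}_{\ell-1})^2-\sigma^{(i)}_{\ell-2}\sigma^{(i)}_\ell\big)}{\sigma_{\ell-1}\sigma_\ell}\ge0 .
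\]

\emph{Part (a).} For $v\notin S$, the principal minor of $K$ on $S\cup\{v\}$ equals $\det(K_{SS})K^S_{vv}$, while $K^S_{vv}=0$ for $v\in S$. Summing over $|S|=\ell-1$ gives $Z_\ell\,p_v=y_vZ_{\ell-1}P_{vv}$. Log-concavity gives $Z_\ell=\prod_{j=1}^\ell(\sigma_j/\sigma_{j-1})\ge\tau^\ell$.

\emph{Part (c).} For rational $y\ge0$, the coefficients of (\ref{eq:gen1}) and (\ref{eq:gen2}) are found by evaluating the right-hand sides at $s=0,\ldots,|U|$ and interpolating. This computes $Z_\ell(y)$ and
\[
N(y)=\sum_{|S|=\ell}y^S\det(K_{SS})\,R(A\cup S),
\]
as well as $P$ and $Q$ for the given positive weights, where $N(y)/Z_\ell(y)=\Tr Q$.

Suppose that the support $C$ of $y$ has more than $\ell$ elements, and let $y^{-v}$ be $y$ with entry $v$ set to zero. Every $\ell$-subset of $C$ omits $|C|-\ell$ elements, so
\[
\sum_{v\in C}N(y^{-v})=(|C|-\ell)N(y),\qquad\sum_{v\in C}Z_\ell(y^{-v})=(|C|-\ell)Z_\ell(y).
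\]
All $Z_\ell(y^{-v})$ are positive. Thus some entry can be set to zero without increasing $N/Z_\ell$, and we find one by trying each $v$. Repeat until the support is a set $S$ of size $\ell$. The ratio then equals $R(A\cup S)$.
\end{proof}

\section{Proof of Lemma \ref{lem:weights}}
\label{app:weights}

The usual analysis of multiplicative updates compares the algorithm with a fixed set of $\ell$ agents. We need to compare it with each single agent. The following lemma makes this possible by showing that the score of an agent is small once its weight is large. Define
\[
\hat c_v=\frac{c_v}{4\Tr P},\qquad\Phi(y)=\frac{Z_\ell(y)^{1/\ell}}{\lambda_0}.
\]

\begin{lemma}
\label{lem:scores}
For all positive weights $y$ and all $v\in U$, we have $0\le\hat c_v\le1$ and $y_v\hat c_v\le\kappa^2\Phi(y)$.
\end{lemma}

\begin{proof}
Write $B=PX$ with $X=W^{-\top}\diag(\theta/d_i)W^\top$. By (\ref{eq:rho}), $\theta/d_i\le2$. The Cauchy--Schwarz inequality for the form $P$, applied to each column of $X$, gives
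\[
c_v\le\Tr(X^\top PX)=\sum_im_i(1-q_i)\frac{\theta^2}{d_i^2}\le4\Tr P .
\]

Averaging Lemma \ref{lem:cov}(c) over $\mu_{\ell-1}$ gives $\|P\ev_v\|\le\sqrt\kappa P_{vv}$. It also gives $\Tr P\ge\lambda_0$, because $\ell-1<|U|$. Since $WW^\top=K$, we have $\|X\|\le2\|W\|\|W^{-1}\|\le2\sqrt\kappa$. Hence $c_v\le4\kappa^2P_{vv}$. By Lemma \ref{lem:dpp}(a), $y_vP_{vv}=\tau p_v\le Z_\ell(y)^{1/\ell}$, and the second claim follows.
\end{proof}

\begin{proof}[Proof of Lemma \ref{lem:weights}]
A superscript $t$ marks quantities at the weights $y^t$. Note that $0\le b_v^t\le\hat c_v^t\le1$ and $b_v^t\ge\hat c_v^t-\eta$.

Initially $Z_\ell(y^0)$ is the $\ell$-th elementary symmetric polynomial of the eigenvalues of $K$. It lies between $\lambda_0^\ell$ and $(\Tr K)^\ell$, so $1\le\Phi(y^0)\le\kappa$. The weights never decrease, and neither does $\Phi$. By Lemma \ref{lem:scores},
\begin{equation}
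\label{eq:cap}
y_v^T=1+\eta\sum_{t<T}y_v^tb_v^t\le2T\kappa^2\Phi(y^T).
\end{equation}
On the other hand, $\ln(1+a)\ge a-a^2$ for $a\ge0$, so
\begin{equation}
\label{eq:lower}
\ln y_v^T\ge\eta\sum_{t<T}(\hat c_v^t-2\eta).
\end{equation}
To bound the growth of $\Phi$, use $\eta\ell\le1$ and $e^a\le1+a+a^2$ for $0\le a\le1$:
\[
\frac{Z_\ell(y^{t+1})}{Z_\ell(y^t)}=\mathbf E_{\mu^t_\ell}\prod_{u\in S}(1+\eta b_u^t)\le\mathbf E_{\mu_\ell^t}\exp\Big(\eta\sum_{u\in S}b_u^t\Big)\le1+\eta\sum_up_u^t\hat c_u^t+\eta^2\ell^2 .
\]
Taking logarithms and summing over $t$,
\begin{equation}
\label{eq:upper}
\ln\Phi(y^T)\le\ln\kappa+\eta\sum_{t<T}\Big(\frac1\ell\sum_up_u^t\hat c_u^t+\eta\ell\Big).
\end{equation}
The choice of $T$ ensures that
\[
\ln(2T\kappa^3)=\ln\frac{4\kappa^3}{\eta^2}+\ln\frac{\eta^2T}{2}\le\frac{\eta^2T}{2}+\frac{\eta^2T}{2}=\eta^2T .
\]
Combining this with (\ref{eq:cap}), (\ref{eq:lower}), and (\ref{eq:upper}), we find that every $v\in U$ satisfies
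\[
\frac1T\sum_{t<T}\Big(\hat c_v^t-\frac1\ell\sum_up_u^t\hat c_u^t\Big)\le(\ell+3)\eta\le4\ell\eta .
\]
Sum over $v\in O$. Since $|O|\le k$ and the scores are nonnegative, some iteration satisfies
\[
\sum_{v\in O}c_v-\frac k\ell\sum_up_uc_u\le16k\ell\eta\Tr P\le\frac{\epsilon}{2n}\Tr P .
\]
Theorem \ref{thm:linear} at this iteration completes the proof.
\end{proof}

\section{Proof of Lemma \ref{lem:initial}}
\label{app:initial}

\begin{proof}[Proof of Lemma \ref{lem:initial}]
Let $L^+$ be the pseudoinverse of $L$, so that $L^+\mathbf 1=0$. Let $z$ be a vector supported on a nonempty set $A$, with entries summing to $1$. For a follower $u$, let $w$ be $L_{ff}^{-1}\ev_u$ padded with zeros. Then
\[
(L_{ff}^{-1})_{uu}=w^\top Lw=w^\top(\ev_u-z).
\]
Since $\ev_u-z$ is orthogonal to $\mathbf 1$, the Cauchy--Schwarz inequality gives $(L_{ff}^{-1})_{uu}\le(\ev_u-z)^\top L^+(\ev_u-z)$. The right-hand side is also nonnegative for $u\in A$, so summing over all agents gives
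\begin{equation}
\label{eq:mean}
2R(A)\le\Tr L^++n\,z^\top L^+z .
\end{equation}
For $A=\{a\}$ we have $z=\ev_a$ and $Lw=\ev_u-\ev_a$, and equality holds in (\ref{eq:mean}). Averaging over $a$ shows that $R_{max}\ge\Tr L^+$.

Starting from $\zeta=0$, repeat the following step $j$ times: add to $\zeta$ the basis vector $\ev_a$ that minimizes the new value of $\zeta^\top L^+\zeta$, with repetitions allowed. The increase averaged over $a\in V$ is $\frac1n\Tr L^+$, so at the end $\zeta^\top L^+\zeta\le\frac jn\Tr L^+$. Let $A$ be the support of $\zeta$ and take $z=\zeta/j$. Then (\ref{eq:mean}) gives $2R(A)\le(1+\frac1j)\Tr L^+\le(1+\frac1j)R_{max}$.
\end{proof}

\begin{thebibliography}{99}

\bibitem{clark} A. Clark, L. Bushnell, and R. Poovendran, ``A supermodular optimization framework for leader selection under link noise in linear multi-agent systems,'' \emph{IEEE Trans. Automat. Control}, vol. 59, pp. 283--296, 2014. Theorem numbers refer to arXiv:1208.0946.

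\bibitem{nw} G. L. Nemhauser and L. A. Wolsey, ``Best algorithms for approximating the maximum of a submodular set function,'' \emph{Math. Oper. Res.}, vol. 3, pp. 177--188, 1978.

\bibitem{barooah} P. Barooah and J. P. Hespanha, ``Graph effective resistance and distributed control: Spectral properties and applications,'' in \emph{Proc. IEEE CDC}, 2006.

\bibitem{patterson} S. Patterson and B. Bamieh, ``Leader selection for optimal network coherence,'' in \emph{Proc. IEEE CDC}, 2010.

\bibitem{lin} F. Lin, M. Fardad, and M. R. Jovanovi\'c, ``Algorithms for leader selection in stochastically forced consensus networks,'' arXiv:1302.0450, 2013.

\bibitem{oneD} S. Patterson, N. McGlohon, and K. Dyagilev, ``Optimal $k$-leader selection for coherence and convergence rate in one-dimensional networks,'' arXiv:1604.07094, 2016.

\bibitem{ms} S. Mahalanabis and D. \v{S}tefankovi\v{c}, ``Subset selection for Gaussian Markov random fields,'' arXiv:1209.5991, 2012.

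\bibitem{nwf} G. L. Nemhauser, L. A. Wolsey, and M. L. Fisher, ``An analysis of approximations for maximizing submodular set functions---I,'' \emph{Math. Program.}, vol. 14, pp. 265--294, 1978.

\bibitem{li} H. Li, R. Peng, L. Shan, Y. Yi, and Z. Zhang, ``Current flow group closeness centrality for complex networks,'' in \emph{Proc. WWW}, 2019. arXiv:1802.02556.

\bibitem{fornace} M. Fornace and M. Lindsey, ``Column and row subset selection using nuclear scores: Algorithms and theory for Nystr\"om approximation, CUR decomposition, and graph Laplacian reduction,'' arXiv:2407.01698, 2024.

\bibitem{friedland} S. Friedland and S. Gaubert, ``Submodular spectral functions of principal submatrices of a Hermitian matrix, extensions and applications,'' \emph{Linear Algebra Appl.}, vol. 438, pp. 3872--3884, 2013.

\bibitem{colbrook} M. J. Colbrook, ``Nystr\"om error beyond M-matrices: A minimal diagonally dominant obstruction,'' arXiv:2607.19282, 2026.

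\bibitem{svw} M. Sviridenko, J. Vondr\'ak, and J. Ward, ``Optimal approximation for submodular and supermodular optimization with bounded curvature,'' arXiv:1311.4728, 2013.

\bibitem{dr} A. Deshpande and L. Rademacher, ``Efficient volume sampling for row/column subset selection,'' in \emph{Proc. FOCS}, 2010.

\bibitem{gs} V. Guruswami and A. K. Sinop, ``Optimal column-based low-rank matrix reconstruction,'' in \emph{Proc. SODA}, 2012.

\bibitem{yb} P. Yalamanchili and A. Bhaskara, ``Graph augmentation for minimizing effective resistances using column subset selection,'' arXiv:2612.12105, 2026.

\bibitem{kt} A. Kulesza and B. Taskar, ``Determinantal point processes for machine learning,'' \emph{Found. Trends Mach. Learn.}, vol. 5, 2012.

\bibitem{ag} L. Avena and A. Gaudilli\`ere, ``Two applications of random spanning forests,'' \emph{J. Theoret. Probab.}, vol. 31, 2018.

\bibitem{dkm} M. Derezi\'nski, R. Khanna, and M. W. Mahoney, ``Improved guarantees and a multiple-descent curve for column subset selection and the Nystr\"om method,'' in \emph{Proc. NeurIPS}, 2020.

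\bibitem{nst} A. Nikolov, M. Singh, and U. T. Tantipongpipat, ``Proportional volume sampling and approximation algorithms for A-optimal design,'' arXiv:1802.08318, 2018.

\bibitem{dlm} M. Derezi\'nski, F. Liang, and M. W. Mahoney, ``Bayesian experimental design using regularized determinantal point processes,'' arXiv:1906.04133, 2019.

\bibitem{fg} A. Frangioni and C. Gentile, ``Perspective cuts for a class of convex 0--1 mixed integer programs,'' \emph{Math. Program.}, vol. 106, pp. 225--236, 2006.

\bibitem{liu} P. Liu, A. Atamt\"urk, A. G\'omez, and S. K\"u\c{c}\"ukyavuz, ``Polyhedral analysis of quadratic optimization problems with Stieltjes matrices and indicators,'' arXiv:2404.04236, 2024.

\bibitem{ahk} S. Arora, E. Hazan, and S. Kale, ``The multiplicative weights update method: A meta-algorithm and applications,'' \emph{Theory Comput.}, vol. 8, pp. 121--164, 2012.

\bibitem{ak} P. Alimonti and V. Kann, ``Some APX-completeness results for cubic graphs,'' \emph{Theoret. Comput. Sci.}, vol. 237, pp. 123--134, 2000.

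\bibitem{cc} M. Chleb\'ik and J. Chleb\'ikov\'a, ``Complexity of approximating bounded variants of optimization problems,'' \emph{Theoret. Comput. Sci.}, vol. 354, pp. 320--338, 2006.

\end{thebibliography}

\end{document}
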